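# Rotations Erase Weak Features: Optimal Robustness to Interpolated Spatial Perturbations and their Composition with L-infinity Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of robustness to rotations and translations (RTs) in the strong/weak feature model treat an RT as a permutation of the pixels. An actual rotation with nearest interpolation erases some pixels and repeats others. We ask what this is worth to an adversary, and determine the answer as the number of pixels $d$ grows. For the best classifier, rotations by at most $\theta$ together with half-pixel translations cost as much as an $\ell_\infty$ attack on the weak features of size $\sqrt{\rho\log d/((1-\rho)d)}$, where $\rho=(\cos\theta+\sin\theta-1)^2$. Under composition, this cost adds to the $\ell_\infty$ budget. Under the union, it suffices to withstand the larger of the two. At the usual signal strength, RTs alone therefore reduce every classifier to chance, although they are harmless in the permutation model. We extend this impossibility to general independent weak features and give a partial result for bilinear interpolation.

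## 1 Introduction

Rowe, Thérien, Czarnecki and Zhang [10] study an adversary who applies a bounded RT to an image and then adds $\ell_\infty$ noise. Their theory uses the distribution of Tsipras et al. [13], in which one pixel is strongly correlated with the label and all the others are weakly correlated with it. Following Tramèr and Boneh [12], they replace the RT by a permutation, which they offer as an abstraction of nearest interpolation. The weak pixels are exchangeable, so a permutation matters only through where it sends the strong pixel. In particular, it has no effect on the classifier that sums all pixels.

The transformation being abstracted is not a permutation. A rotation near $30^\circ$ typically erases about 13% of the pixels, even if nothing is cropped. This looks like a minor loss, because any fixed 87% of the weak pixels carry most of the signal. However, the erased set is a moiré pattern that changes rapidly with the angle, and the adversary chooses the angle after seeing the image. We ask how much accuracy the best classifier loses to this choice. We make three contributions:

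- We determine the optimal robust accuracy over all classifiers, up to $o(1)$, against the composition of $\ell_\infty$ noise and RTs with nearest interpolation. We give a matching attack and defense.
- We show that the optimal accuracy can tend to $1$ against the union while tending to $1/2$ against the composition. A grid search over RTs can overstate robustness by the same margin.
- We show that RTs alone defeat every classifier on general independent weak features, and that they defeat the summing classifier under bilinear interpolation too.

## 2 Related work

Engstrom et al. [6] demonstrated RT attacks on neural networks, including on padded images where nothing is cropped. Tramèr and Boneh [12] considered permutations that move a Gaussian strong feature among $N$ positions. They showed that every classifier has average error at least $1/2-O(N^{-1/2})$ against these and against $\ell_\infty$ noise large enough to reverse the weak features. They also showed that combined attacks are stronger than the union for a class of linear classifiers. Our starting point is the theorem of [10], which concerns linear classifiers under the composition, with the same noise and $N=d/8$. In both impossibility results it is the $\ell_\infty$ noise that disables the weak features. Ours needs no noise, and our separation of the union from the composition holds for optimal classifiers.

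The loss of pixels under discretized rotations is known in digital geometry, and the density $\rho$ appears in Guihéneuf [7]. Resampling has been exploited in additive attacks [9, 16]. Vallinayagam et al. [14] study testing against an adversary who may erase any set of samples of a given size, whereas ours controls only three real parameters. Bounding robust accuracy by making the two attacked classes indistinguishable is standard [3, 8]. Our attack uses the likelihood encoder of information theory [11], and we analyze it by the second moment method of combinatorial testing [1, 2].

## 3 Preliminaries

An image is a vector $x\in\mathbb R^\Omega$, where $\Omega=\{1,\dots,n\}^2$ has $d=n^2$ pixels and center $c$. A motion $g=(\theta,\delta)$ acts on the plane by $g(u)=c+R_\theta(u-c)+\delta$. The allowed motions are
$$\mathcal G=\{(\theta,\delta):|\theta|\le\theta^{\max},\ \|\delta\|_\infty\le\delta^{\max}\},\qquad 0<\theta^{\max}\le\tfrac\pi4,\quad \tfrac12\le\delta^{\max}\le n.$$

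We draw the transformed image on the canvas $\mathbb Z^2\cap[-4n,4n]^2$, so nothing is cropped. Let $Q=[-\frac12,\frac12)^2$. For a canvas point $k$, put $\pi_g(k)=i$ if $g^{-1}(k)\in i+Q$ with $i\in\Omega$, and put $\pi_g(k)=*$ if there is no such $i$. Nearest interpolation is the linear map
$$\mathcal T(x;g)_k=x_{\pi_g(k)},\qquad x_*:=0.$$
The *erased set* $H_g\subseteq\Omega$ consists of the pixels that are not values of $\pi_g$.

The reachable regions are those of [10]:
$$\mathcal A^{\mathrm{RT}}(x)=\{\mathcal T(x;g):g\in\mathcal G\},\qquad \mathcal A^{\circ}(x)=\bigcup_{g\in\mathcal G}\mathbb B_\infty(\mathcal T(x;g),\epsilon),$$
$$\mathcal A^{\cup}(x)=\mathcal A^{\mathrm{RT}}(x)\cup\mathbb B_\infty(\mathcal T(x;\mathrm{id}),\epsilon).$$
The robust accuracy of $f$ is $\Pr[f(z)=Y\text{ for all }z\in\mathcal A(X)]$. We write $\mathrm{Acc}_{\mathrm{RT}}$, $\mathrm{Acc}_\circ$ and $\mathrm{Acc}_\cup$ for its supremum over all Borel classifiers. A classifier may ignore part of the canvas, so our upper bounds on these suprema also hold when the output is cropped. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $a_+=\max(a,0)$.

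## 4 On the Cost of Interpolated Rotations for Arbitrary Classifiers

### 4.1 Statistical Setting

We use the distribution of [10, 13]. The label $Y$ is uniform on $\{-1,1\}$, and the pixels are independent given $Y$. One pixel $o\in\Omega$ is strong: $X_o=Y$ with probability $p$, and $X_o=-Y$ otherwise. Every other pixel has law $\mathcal N(Y\eta,1)$. Define
$$\rho(\theta)=(\cos\theta+|\sin\theta|-1)^2,\qquad \sigma=\sqrt{\frac{\rho(\theta^{\max})}{1-\rho(\theta^{\max})}},\qquad \epsilon_{\mathrm{RT}}=\sigma\sqrt{\frac{\log d}{d}}.$$
For small angles $\sigma\sim\theta^{\max}$, and at $30^\circ$ we have $\sigma\approx0.39$.

**Theorem 4.1 (Interpolated RTs add $\epsilon_{\mathrm{RT}}$ to the $\ell_\infty$ budget).** *As $d\to\infty$,*
$$\mathrm{Acc}_\circ=\Phi\Big(\sqrt d\,\big(\eta-\epsilon-\epsilon_{\mathrm{RT}}\big)_+\Big)+o(1),\tag{1}$$
$$\mathrm{Acc}_\cup\ge\Phi\Big(\sqrt d\,\big(\eta-\max\{\epsilon,\epsilon_{\mathrm{RT}}\}\big)_+\Big)-o(1).\tag{2}$$
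*The bound (2) is an equality up to $o(1)$ if $\epsilon\le\epsilon_{\mathrm{RT}}$ or $p=\frac12$. The errors are uniform over $\eta\in[0,1]$, $\epsilon\in[0,\frac18]$, $p\in[\frac12,1]$, the position of the strong pixel, and the budgets allowed in Section 3.*

Taking $\epsilon=0$ in (1) gives $\mathrm{Acc}_{\mathrm{RT}}$. The formula does not involve $p$, because any nonzero rotation can erase the strong pixel after a suitable half-pixel translation. Nor does it involve the number of positions to which that pixel can be moved, which is the only RT parameter in the permutation model.

**Corollary 4.2.** *Fix $\theta^{\max}>0$ and let $d\to\infty$.*

1. *If $\eta=O(1/\sqrt d)$, as in [10, 12, 13], then $\mathrm{Acc}_{\mathrm{RT}}\to\frac12$.*
2. *If $\epsilon=\epsilon_{\mathrm{RT}}$ and $\eta=\frac32\epsilon_{\mathrm{RT}}$, then $\mathrm{Acc}_\cup\to1$ and $\mathrm{Acc}_\circ\to\frac12$.*
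3. *If $\eta=\frac12\epsilon_{\mathrm{RT}}$, then $\mathrm{Acc}_{\mathrm{RT}}\to\frac12$. Yet there is a classifier whose robust accuracy against any prescribed set of $d^{o(1)}$ motions in $\mathcal G$ tends to $1$.*

For comparison, take $\eta=3/\sqrt d$. The summing classifier has limiting accuracy $\Phi(3)>0.99$ against *all* pixel permutations. By part 1, no classifier has limiting accuracy above $1/2$ against rotations of at most one degree and translations of at most half a pixel. Uniformity also identifies the critical angle. If $\eta=a/\sqrt d$ and $\theta^{\max}=b/\sqrt{\log d}$, then $\mathrm{Acc}_{\mathrm{RT}}\to\Phi((a-b)_+)$.

### 4.2 The defense and the attack

**Defense.** Say that a canvas $z$ *fits* $g$ if it is within $\ell_\infty$ distance $\epsilon$ of $\mathcal T(x;g)$ for some $x\in\mathbb R^\Omega$. Put $\omega_g(k)=0$ if $\pi_g(k)=*$. Otherwise, let $\omega_g(k)$ be the reciprocal of the number of copies of pixel $\pi_g(k)$ on the canvas. Among the motions in $\mathcal G$ that $z$ fits, choose a motion $\hat g$ that erases the most pixels, breaking ties by a fixed order on the maps $\pi_g$. The classifier is
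$$\hat f(z)=\operatorname{sign}\sum_k\omega_{\hat g}(k)\,z_k,\tag{3}$$
with output $+1$ if nothing fits. It aims to count every surviving pixel once. The better of $\hat f$ and a constant classifier attains (1), and likewise (2).

**Attack.** Changing the angle by a little more than $1/n$ typically produces an almost independent erased set. The adversary therefore has about $n=\sqrt d$ sets to choose from. On one of them, the noise favors the true label by about $\sqrt{2\log n}=\sqrt{\log d}$ standard deviations. Erasing that set lowers the label-signed mean of the surviving pixels by $\epsilon_{\mathrm{RT}}$. To defeat every classifier, the adversary must also avoid revealing the label through its choice, so it randomizes. Appendices A and B give the proofs.

## 5 Extensions

### 5.1 Other pixel distributions

The impossibility does not require Gaussian or identically distributed pixels. Suppose that $Y$ is uniform and the pixels are independent given $Y$. If $\nu_i$ is the average of the two conditional laws of pixel $i$, then its law given $Y=y$ can be written as $(1+y\psi_i)\nu_i$, with $\int\psi_i\,d\nu_i=0$.

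**Theorem 5.1 (Independent weak features do not survive RTs).** *For all $\theta^{\max}\in(0,\frac\pi4]$, $S>0$ and $\gamma>0$ there is $\beta>0$ with the following property. For every image size, if $|\psi_i|\le\beta$ for all $i$ and $\sum_i\int\psi_i^2\,d\nu_i\le S$, then $\mathrm{Acc}_{\mathrm{RT}}\le\frac12+\gamma$.*

These problems can be easy without an adversary. If the sum equals $S$, then $Y\sum_i\psi_i(X_i)$ has mean $S$ and variance at most $S$. The natural accuracy is then at least $1-1/S$, by Chebyshev's inequality. The theorem allows quantized pixels and any spatial arrangement of the signal.

### 5.2 Bilinear interpolation

The experiments in [10] use bilinear interpolation,
$$\mathcal T(x;g)_k=\sum_{i\in\Omega}x_i\,\Lambda(g^{-1}(k)-i),\qquad\Lambda(u)=(1-|u_1|)_+(1-|u_2|)_+.$$
Here we can treat only the summing classifier. This is enough to show that the permutation model fails for this interpolation as well.

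**Proposition 5.2 (Bilinear rotations defeat the sum).** *For each $\theta^{\max}\in(0,\frac\pi4]$ there is $c_0>0$ such that, if $0\le\eta\le c_0\sqrt{\log d/d}$ in the setting of Section 4.1, the robust accuracy of $\operatorname{sign}\sum_kz_k$ against bilinear rotations tends to $0$.*

### 5.3 Takeaways

First, resampling makes a rotation an attack on weak features, with a strength that can be stated in $\ell_\infty$ units. Second, the gap between the union and the composition need not come from training or from limited capacity, since it can be as large as possible for optimal classifiers. Third, the dangerous angles depend on the image at a very fine scale, so a fixed evaluation grid can miss them entirely.

## 6 Conclusion

We found the optimal compositional robust accuracy in the statistical setting of [10] when the permutation abstraction is replaced by nearest interpolation itself. The error term in Theorem 4.1 decays slowly, and we make no numerical claim for images of CIFAR-10 size. We leave open the optimal accuracy under bilinear interpolation, where a nonlinear classifier may be able to undo much of the resampling.

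## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.* 38, 2010.

[2] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[3] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[4] M. Drmota, R. Tichy. *Sequences, Discrepancies and Applications.* Springer, 1997.

[5] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

[6] L. Engstrom, B. Tran, D. Tsipras, L. Schmidt, A. Madry. Exploring the landscape of spatial robustness. *ICML*, 2019.

[7] P.-A. Guihéneuf. Discretizations of isometries. arXiv:1510.00722, 2015.

[8] M. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[9] A. Rodríguez-Muñoz, A. Torralba. Aliasing is a driver of adversarial attacks. arXiv:2212.11760, 2022.

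[10] L. Rowe, B. Thérien, K. Czarnecki, H. Zhang. A closer look at robustness to L-infinity and spatial perturbations and their composition. arXiv:2210.02577, 2022.

[11] E. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inform. Theory* 62, 2016.

[12] F. Tramèr, D. Boneh. Adversarial training and robustness for multiple perturbations. *NeurIPS*, 2019.

[13] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.

[14] S. Vallinayagam, A. Pensia, V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

[15] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[16] Q. Xiao, Y. Chen, C. Shen, Y. Chen, K. Li. Seeing is not believing: camouflage attacks on image scaling algorithms. *USENIX Security*, 2019.

## A The erased sets

In Appendices A and B, $n$ is large, $L=\log n$, and implied constants are absolute. Write $\mathbb T=\mathbb R/\mathbb Z$ and $h_g=|H_g|/d$. On $[0,\pi/4]$, the function $\sqrt{\rho(\theta)}$ is increasing and 1-Lipschitz, and it lies between $\theta/2$ and $\theta$.

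For $u\in\mathbb T^2$, let $M_\theta(u)=|\mathbb Z^2\cap(u+R_\theta Q)|$ and $E_\theta=\{u:M_\theta(u)=0\}$. Pixel $i$ has $M_\theta(g(i))$ copies on the canvas. Thus
$$H_g=\{i\in\Omega: g(i)\bmod\mathbb Z^2\in E_\theta\}.$$
The boundary of $E_\theta$ lies in the projection of four unit segments. The area formula below is known [7], and we include its short proof.

**Lemma A.1.** *Let $|\theta|\le\pi/4$.*

*(a) Each pixel has at most two copies, and $E_\theta$ has area $\rho(\theta)$.*

*(b) If $\theta\ne0$, then $o\in H_{(\theta,\delta)}$ for some $\delta\in[-\frac12,\frac12]^2$.*

*(c) For every motion with angle $\theta$, we have $h_g\le\frac23$ and $h_g=O(|\theta|+1/n)$.*

*Proof.* (a) All distances within $Q$ are less than $\sqrt2$. The lattice points in $u+R_\theta Q$ are therefore pairwise adjacent, so there are at most two. Since $\int M_\theta=1$, the sets $\{M_\theta=0\}$ and $\{M_\theta=2\}$ have equal area. Counting horizontal and vertical pairs, this area is
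$$\sum_{v\in\{(1,0),(0,1)\}}\operatorname{area}\big(R_\theta Q\cap(R_\theta Q-v)\big)=2(1-\cos\theta)(1-|\sin\theta|)=\rho(\theta).$$

(b) Choose $\delta$ with $g(o)\in(\frac12,\frac12)+\mathbb Z^2$. For the four nearest lattice points $k$,
$$\|R_\theta^{-1}(k-g(o))\|_\infty=\tfrac12(\cos\theta+|\sin\theta|)>\tfrac12.$$
All other lattice points are at distance more than $1$ from $g(o)$. Hence none lies in $g(o)+R_\theta Q$.

(c) Let $N_2$ be the number of pixels with two copies. The points with $\pi_g(k)\neq *$ are the lattice points in a square of side $n$. Counting them gives $d-|H_g|+N_2=d+O(n)$, so $|H_g|=N_2+O(n)$. Since $N_2\le d-|H_g|$, we get $h_g\le\frac12+O(1/n)$.

Along a row or column of the canvas, each coordinate of $g^{-1}(k)-k$ is affine with slope at most $|\theta|$ in absolute value. The rounding of this vector to $\mathbb Z^2$ therefore changes $O(1+n|\theta|)$ times. It must change between two copies of the same pixel. Summing over rows and columns gives $N_2=O(n+n^2|\theta|)$. ∎

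Let $\mathcal K=\{k\in\mathbb Z^2:\|k\|_\infty\le L^{20}\}$ and $\zeta=L^{100}/n$, and let $\|\cdot\|_{\mathbb T}$ denote $\ell_\infty$ distance to $\mathbb Z^2$. Call $\theta$ *nonresonant* if $\|R_\theta^\top k\|_{\mathbb T}\ge\zeta$ for all nonzero $k\in\mathcal K$. Call the pair $(\theta,\theta')$ *nonresonant* if
$$\|R_\theta^\top k+R_{\theta'}^\top k'\|_{\mathbb T}\ge\zeta\qquad\text{for all nonzero }(k,k')\in\mathcal K^2.$$
Both members of a nonresonant pair are nonresonant.

**Lemma A.2.** *Let $g,g'$ have angles $\theta,\theta'\in[-\frac\pi4,\frac\pi4]$ and arbitrary translations.*

*(a) If $\theta$ is nonresonant, then $h_g=\rho(\theta)+O(L^{-4})$. If $(\theta,\theta')$ is nonresonant, then*
$$|H_g\cap H_{g'}|/d=\rho(\theta)\rho(\theta')+O(L^{-4}).$$
*In that case also $d^{-1}\sum_iF(g(i),g'(i))=\int F+O(L^{-4})$ for every $F:\mathbb T^4\to\mathbb R$ whose supremum norm and Lipschitz constant are $O(1)$.*

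*(b) The resonant angles in $[-\frac\pi4,\frac\pi4]$ can be covered by $L^{O(1)}$ intervals of length $1/n$.*

*(c) Every subinterval of length $L^{-2}$ contains $K=\lfloor nL^{-183}\rfloor$ angles, any two of which form a nonresonant pair.*

*Proof.* (a) We use the Erdős–Turán–Koksma inequality [4]. For points $u_1,\dots,u_d\in\mathbb T^s$ and $M\ge1$, the fraction of points in any axis-parallel box differs from its volume by at most
$$C_s\Big(\frac1M+\sum_{0<\|k\|_\infty\le M}\Big|\frac1d\sum_ie^{2\pi\mathrm i\,k\cdot u_i}\Big|\Big).$$
Apply it to $u_i=(g(i),g'(i))\in\mathbb T^4$ with $M=L^{20}$. Each exponential sum is, up to a phase, a product of two geometric sums. Its normalized modulus is at most $1/(2n\zeta)\le L^{-100}$. There are $O(L^{80})$ terms, so the error for each box is $O(L^{-20})$.

Partition $\mathbb T^4$ into cubes of side $1/\lceil L^4\rceil$. Their errors total $O(L^{16}L^{-20})=O(L^{-4})$. The cubes meeting the boundary of $E_\theta\times E_{\theta'}$ have total volume $O(L^{-4})$, and $F$ varies by $O(L^{-4})$ on each cube. This proves the claims for pairs. The same argument in $\mathbb T^2$ treats a single angle.

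(b) Fix $k\in\mathbb Z^2\setminus\{0\}$ and $a\in\mathbb R^2$. The circle of radius $|k|$ passes within $\ell_\infty$ distance $\zeta$ of $O(|k|)$ points of $a+\mathbb Z^2$. Each such passage lies in an angular interval of length $O(\zeta/|k|)$. Hence
$$\{\theta:\|R_\theta^\top k-a\|_{\mathbb T}<\zeta\}\text{ is covered by }O(|k|)\text{ intervals of total length }O(\zeta).\tag{4}$$
Take $a=0$ and sum over nonzero $k\in\mathcal K$. This gives $O(L^{60})$ intervals of total length $O(L^{140}/n)$, as required.

(c) Start with a nonresonant angle and proceed greedily. For an angle $\theta$ already chosen, the conditions on $(\theta,\theta')$ with $k'=0$ hold because $\theta$ is nonresonant. By (4), those with $k'\ne0$ exclude a set of $\theta'$ of measure $O(L^{80}\zeta)=O(L^{180}/n)$. Fewer than $K$ angles exclude measure $O(L^{-3})$, so the process can continue. ∎

**Lemma A.3.** *(a) There are $n^{O(1)}$ distinct maps $\pi_g$ with $g\in\mathcal G$.*

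*(b) Any family of erased sets whose angles lie in an interval of length $1/n$ contains $L^{O(1)}$ sets such that every member differs from one of them in at most $dL^{-3}$ pixels.*

*Proof.* The condition $g^{-1}(k)\in i+Q$ is determined by the signs of four affine functions of $(\cos\theta,\sin\theta,R_\theta^{-1}\delta)\in\mathbb R^4$. An arrangement of $m$ hyperplanes in $\mathbb R^4$ has $O(m^4)$ faces. This gives (a).

For (b), we use Dudley's sampling argument [5]. The set $H_g$ depends on $\delta$ only modulo $\mathbb Z^2$, so assume $\|\delta\|_\infty\le\frac12$. As $g$ ranges over the family, each $g(i)$ stays in a ball of radius $O(1)$. Whether $i\in H_g$ is then determined by $O(1)$ signs. The family therefore has $O(m^4)$ distinct traces on any $m$ pixels.

Suppose $P\ge2$ members differ pairwise in more than $dL^{-3}$ pixels. A sample of $m=\lceil2L^3\log P\rceil$ independent uniform pixels distinguishes them all with positive probability, since $\binom P2e^{-m/L^3}<1$. Thus $P=O((L^3\log P)^4)$, and $P=L^{O(1)}$. A maximal such subfamily has the required property. ∎

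## B Proof of Theorem 4.1

Put $\tau=\sqrt d\,\epsilon_{\mathrm{RT}}=\sigma\sqrt{2L}$. We first prove the upper bound in (1). We then analyze $\hat f$ through two lemmas.

**Lemma B.1.** $\mathrm{Acc}_\circ\le\Phi\big((\sqrt d(\eta-\epsilon)-\tau)_+\big)+o(1)$.

*Proof.* Robust accuracy is at most the accuracy against any randomized attack that sees $(X,Y)$. Our attack chooses a motion $g$ that erases $o$. It then adds $-Y\min(\epsilon,\eta)$ at every canvas point with $\pi_g(k)\ne*$.

Let $\Omega'=\Omega\setminus\{o\}$, $m=d-1$, $\mu=(\eta-\epsilon)_+$ and $\alpha=\mu\sqrt m$. Given $Y=y$, the vector
$$V=(X_i-Y\min(\epsilon,\eta))_{i\in\Omega'}$$
has law $P_y=\mathcal N(y\mu\mathbf 1,I)$. The classifier's input is a function of $g$ and the restriction of $V$ to $\Omega'\setminus H_g$.

If $\theta^{\max}<1/L$, use one fixed motion from Lemma A.1(b). The accuracy is at most the Bayes accuracy $\Phi(\alpha)$ from observing $V$. This suffices, because $\tau=O(L^{-1/2})$. From now on, assume $\theta^{\max}\ge1/L$.

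*Step 1: almost orthogonal erasures.* Take $K$ angles in $[\theta^{\max}-L^{-2},\theta^{\max}]$ from Lemma A.2(c). Complete them to motions $g_1,\dots,g_K$ that erase $o$. Put $H_j=H_{g_j}\setminus\{o\}$, $h_j=|H_j|/m$ and $\sigma_j=\sqrt{h_j/(1-h_j)}$. By Lemma A.2(a),
$$1/h_j=O(L^2),\qquad\sigma_j=\sigma+O(L^{-2}).$$
Define unit vectors in $\mathbb R^{\Omega'}$ by
$$e_0=\frac{\mathbf 1}{\sqrt m},\qquad e_j=\frac{\mathbf 1_{H_j}-h_j\mathbf 1}{\sqrt{mh_j(1-h_j)}}\quad(1\le j\le K).$$
Then $e_j\perp e_0$. For distinct $j,l\ge1$, Lemma A.2(a) gives
$$\langle e_j,e_l\rangle=\frac{|H_j\cap H_l|/m-h_jh_l}{\sqrt{h_j(1-h_j)h_l(1-h_l)}}=O(L^{-2}).$$

*Step 2: a bias planted on a random erased set cannot be detected.* Let
$$s=\sqrt{2\log(K/L^2)}=\sqrt{2L}-o(1),\qquad s_j=\min\{s,\alpha/\sigma_j\}.$$
Under $P_y$, the coordinate $\langle V,e_j\rangle$ is standard normal and independent of the component orthogonal to $e_j$. Let $P_{y,j}$ be the law obtained by replacing this coordinate with $ys_j+U$, where $U$ is independent and uniform on $[-1/L,1/L]$. Its density relative to $P_y$ is
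$$\lambda_j(V)=\frac L2\cdot\frac{\mathbf 1\{|\langle V,e_j\rangle-ys_j|\le1/L\}}{\varphi(\langle V,e_j\rangle)}.$$
With expectations under $P_y$, we have $\mathbb E\lambda_j=1$ and
$$\mathbb E\lambda_j^2\le\sup\lambda_j=O(Le^{s^2/2})=O(K/L).$$

For $j\ne l$, write $r=\langle e_j,e_l\rangle$. Then $\mathbb E\lambda_j\lambda_l$ is the average, over $|a-ys_j|\le1/L$ and $|b-ys_l|\le1/L$, of the bivariate normal density with correlation $r$ divided by $\varphi(a)\varphi(b)$. This ratio is
$$\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\Big)=1+O(1/L),$$
because $r=O(L^{-2})$ and $a,b=O(\sqrt L)$. Consequently $\mathbb E(K^{-1}\sum_j\lambda_j-1)^2=O(1/L)$. By Cauchy–Schwarz, $P_y$ is within total variation distance $O(L^{-1/2})$ of the mixture $K^{-1}\sum_jP_{y,j}$.

*Step 3: erase the bias.* The adversary uses $g_J$, choosing $J=j$ with probability $\lambda_j(V)/\sum_l\lambda_l(V)$. It takes $J=1$ if the denominator vanishes. If $V$ had the mixture law, Bayes' rule would make $J$ uniform and give $V$ the law $P_{y,j}$ conditionally on $J=j$. By Step 2, we may assume this joint law at a cost of $O(L^{-1/2})$ in accuracy. In particular, $J$ is now independent of $Y$.

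Condition on $J=j$. The surviving part of $V$ is determined by two projections. The first is onto the vectors that are supported on $\Omega'\setminus H_j$ and sum to zero. These vectors are orthogonal to $e_0$ and $e_j$, so this projection is independent of $(Y,\langle V,e_0\rangle,\langle V,e_j\rangle)$. The second is onto $\mathbf 1_{\Omega'\setminus H_j}$, which is a positive multiple of $e_0-\sigma_je_j$. We have
$$\langle V,e_0-\sigma_je_j\rangle=Y(\alpha-\sigma_js_j)+G-\sigma_jU,$$
where $G$ is standard normal and $Y,G,U$ are independent. Even a classifier that is told $U$ has accuracy at most
$$\Phi(\alpha-\sigma_js_j)=\Phi((\alpha-\sigma_js)_+).$$
Finally, $\sigma_js=\tau+o(1)$ and $\alpha=\sqrt d\,(\eta-\epsilon)_++o(1)$. ∎

The next lemma shows that no other motion erases a substantially larger bias. For independent standard normals $(Z_i)_{i\in\Omega}$, define
$$\xi_g=d^{-1/2}\sum_i(\mathbf 1_{H_g}(i)-h_g)Z_i.$$

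**Lemma B.2.** *With probability $1-o(1)$, we have $\max_{g\in\mathcal G}\xi_g/(1-h_g)\le\tau+o(1)$.*

*Proof.* By a union bound, the maximum of $N$ centered Gaussians with standard deviations at most $v$ is at most
$$v\sqrt{2\log(NL)}\tag{5}$$
with probability at least $1-1/L$. We have $\operatorname{Var}\xi_g=h_g(1-h_g)$ and $\operatorname{Var}(\xi_g-\xi_{g'})\le|H_g\triangle H_{g'}|/d$.

By Lemma A.3(a) and (5), with probability $1-o(1)$ we have $|\xi_g|=O(\sqrt L)$ for all $g$, and $|\xi_g-\xi_{g'}|=O(1/L)$ whenever $|H_g\triangle H_{g'}|\le dL^{-3}$. For such a pair, $|h_g-h_{g'}|\le L^{-3}$ and $h_g,h_{g'}\le\frac23$. Passing to the subfamilies of Lemma A.3(b) therefore changes the maximum by $O(1/L)$. We do this separately for nonresonant and resonant angles.

For nonresonant angles, $nL^{O(1)}$ sets remain. By Lemma A.2(a), each ratio $\xi_g/(1-h_g)$ has standard deviation at most $\sigma+O(L^{-2})$. By (5), their maximum is at most
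$$(\sigma+O(L^{-2}))\sqrt{2L+O(\log L)}=\tau+o(1).$$

For resonant angles, only $L^{O(1)}$ sets remain, by Lemma A.2(b). Each ratio has variance $O(\sigma+1/n)$, by Lemma A.1(c) and $\theta^{\max}\le2\sigma$. By (5) and the arithmetic–geometric mean inequality, their maximum is at most
$$C\sqrt{\sigma\log L}+o(1)\le\sigma\sqrt{2L}+\frac{C^2\log L}{4\sqrt{2L}}+o(1)=\tau+o(1).\qquad∎$$

We must also rule out that the adversary misleads $\hat f$ about which canvas points are copies of one another.

**Lemma B.3.** *With probability $1-o(1)$, for all $g\in\mathcal G$ and all $z\in\mathbb B_\infty(\mathcal T(X;g),\epsilon)$, the motion $\hat g$ chosen for $z$ satisfies $\sum_k|\omega_{\hat g}(k)-\omega_g(k)|=O(L)$.*

*Proof.* Condition on $Y$. Fix $g,g'$ and put $B=\{k:\omega_{g'}(k)<\omega_g(k)\}$. Suppose that some $z\in\mathbb B_\infty(\mathcal T(X;g),\epsilon)$ fits $g'$. For $k\in B$, we have $i:=\pi_g(k)\in\Omega$, and there are two cases.

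- If $\pi_{g'}(k)=*$, then $|z_k|\le\epsilon$, so $|X_i|\le2\epsilon$.
- Otherwise $\omega_g(k)=1$ and $\omega_{g'}(k)=\frac12$. Let $l\ne k$ satisfy $\pi_{g'}(l)=\pi_{g'}(k)$. Then $\pi_g(l)\ne i$ and $|z_k-z_l|\le2\epsilon$, so $|X_i-X_{\pi_g(l)}|\le4\epsilon$, where $X_*=0$.

Thus each $k\in B$ forces an event that involves at most two pixels and does not depend on $z$. A pixel is involved in at most four of these events, since it has at most two copies and each can serve once as $k$ and once as $l$.

Discard the events involving $o$. Each remaining event shares pixels with at most six others, so we can select at least $(|B|-4)/7$ events on disjoint sets of pixels. They are independent, and each has probability at most $8\epsilon/\sqrt{2\pi}<\frac12$. Our supposition therefore has probability at most $2^{-(|B|-4)/7}$.

Take a union bound over the $n^{O(1)}$ pairs of maps. With probability $1-o(1)$, every pair $(g,\hat g)$ that can occur has $|B|=O(L)$. Since $z$ fits $g$, the choice of $\hat g$ gives
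$$\sum_k\omega_{\hat g}(k)=d-|H_{\hat g}|\le d-|H_g|=\sum_k\omega_g(k).$$
Hence $\sum_k|\omega_{\hat g}(k)-\omega_g(k)|\le2\sum_k(\omega_g(k)-\omega_{\hat g}(k))_+\le2|B|$. ∎

*Proof of Theorem 4.1.* Put $Z_i=YX_i-\eta$ for $i\ne o$, and let $Z_o$ be an additional independent standard normal. Let $G=d^{-1/2}\sum_iZ_i$. With probability $1-o(1)$, the conclusions of Lemmas B.2 and B.3 hold and all $|X_i|,|Z_i|$ are $O(\sqrt L)$.

On this event, let $g\in\mathcal G$ and $\|z-\mathcal T(X;g)\|_\infty\le\epsilon'\le\epsilon$. Then
$$\begin{aligned}
Y\sum_k\omega_{\hat g}(k)z_k&\ge Y\sum_k\omega_g(k)z_k-O(L^{3/2})\\
&\ge\sum_{i\notin H_g}(\eta-\epsilon'+Z_i)-O(L^{3/2})\\
&=\sqrt d\,(1-h_g)\Big(\sqrt d\,(\eta-\epsilon')+G-\frac{\xi_g}{1-h_g}-o(1)\Big).
\end{aligned}\tag{6}$$

For the composition, take $\epsilon'=\epsilon$. By Lemma B.2, the right side is positive for all $g$ whenever $G>\tau-\sqrt d(\eta-\epsilon)+o(1)$. So $\hat f$ has robust accuracy at least $\Phi(\sqrt d(\eta-\epsilon)-\tau)-o(1)$. A constant classifier has accuracy $\frac12$. Together with Lemma B.1, this proves (1).

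For the union, either we may take $\epsilon'=0$, or $g$ is the identity and $\xi_g=0$. Hence (6) is positive whenever $G>\max\{\tau,\sqrt d\,\epsilon\}-\sqrt d\,\eta+o(1)$, which proves (2).

If $\epsilon\le\epsilon_{\mathrm{RT}}$, the matching upper bound follows from $\mathrm{Acc}_\cup\le\mathrm{Acc}_{\mathrm{RT}}$. If $\epsilon>\epsilon_{\mathrm{RT}}$ and $p=\frac12$, the strong pixel is uninformative. Subtracting $Y\min(\epsilon,\eta)$ from the weak pixels then limits the accuracy to $\Phi(\sqrt{d-1}\,(\eta-\epsilon)_+)$, which again matches (2). ∎

*Proof of Corollary 4.2.* For fixed $\theta^{\max}$ we have $\tau\to\infty$, so all the claims about optimal accuracies follow from the theorem. For the last claim of part 3, use $\hat f$ with $\epsilon=0$. Each $\xi_g/(1-h_g)$ has variance at most $2$. By (5), its maximum over $d^{o(1)}$ prescribed motions is $o(\sqrt L)$ with probability $1-o(1)$. Since $\sqrt d\,\eta=\tau/2$ has order $\sqrt L$, (6) is positive for all these motions with probability $1-o(1)$. ∎

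## C Proof of Theorem 5.1

Draw $g=(\theta,\delta)$ with $\theta$ uniform on $I=[\theta^{\max}/2,\theta^{\max}]$ and $\delta$ independently uniform on $[-\frac12,\frac12]^2$. Let $\rho_0=\rho(\theta^{\max}/2)$, and assume $\beta\le\rho_0$, so that $\beta<\frac12$. Define
$$F_g(i)=\frac{\mathbf 1\{g(i)\bmod\mathbb Z^2\in E_\theta\}}{\rho(\theta)}-1\qquad(i\in\mathbb Z^2).$$
Then $|F_g(i)|\le1/\rho_0$. Given $\theta$, the point $g(i)$ is uniform on $\mathbb T^2$, so $\mathbb E F_g(i)=0$.

**Lemma C.1.** *The covariance $\kappa(v)=\mathbb E[F_g(i)F_g(i+v)]$ does not depend on $i$ or $n$, and it tends to $0$ as $|v|\to\infty$.*

*Proof.* By Parseval's identity,
$$\kappa(v)=\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac1{|I|}\int_Ib_k(\theta)\,e^{2\pi\mathrm i\,k\cdot R_\theta v}\,d\theta,\qquad b_k(\theta)=\frac{|\widehat{\mathbf 1_{E_\theta}}(k)|^2}{\rho(\theta)^2},$$
and $\sum_kb_k(\theta)\le1/\rho_0$. Fix $k$. Then $k\cdot R_\theta v=|k||v|\cos(\theta-\theta_0)$ for some $\theta_0$. At every point, either the first or the second derivative of the cosine has modulus at least $1/\sqrt2$. Van der Corput's lemma therefore bounds the integral of $e^{2\pi\mathrm i\,k\cdot R_\theta v}$ over any subinterval of $I$ by $O(|v|^{-1/2})$, uniformly in $\theta_0$. Approximating $b_k$ in $L^1(I)$ by step functions shows that the $k$th term tends to $0$. Dominated convergence in $k$ finishes the proof. ∎

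*Proof of Theorem 5.1.* Let $P_y$ be the law of $X$ given $Y=y$, and define
$$P_{y,g}=\bigotimes_{i\in\Omega}\big(1+y\psi_i\,(1+F_g(i))\big)\nu_i.$$
This is a probability measure because $\beta\le\rho_0$. Under it, every pixel outside $H_g$ has law $\nu_i$, whatever $y$ is.

Let $\lambda_g=dP_{y,g}/dP_y$ and $a_i=\int\psi_i^2/(1+y\psi_i)\,d\nu_i$. Then $0\le a_i\le2\beta^2$ and $\sum_ia_i\le2S$. Integrating one pixel at a time gives
$$\mathbb E_{P_y}[\lambda_g\lambda_{g'}]=\prod_i\big(1+a_iF_g(i)F_{g'}(i)\big)\le e^D,\qquad D=\sum_ia_iF_g(i)F_{g'}(i).$$
The inequality is valid because each factor is the integral of a nonnegative function.

Let $g'$ be an independent copy of $g$. Then $\mathbb ED=0$ and $|D|\le D_0:=2S/\rho_0^2$. For every integer $r\ge1$,
$$\mathbb ED^2=\sum_{i,l}a_ia_l\,\kappa(l-i)^2\le4S^2\sup_{\|v\|_\infty>r}\kappa(v)^2+4S\beta^2(2r+1)^2\rho_0^{-4}.$$
The density $\bar\lambda=\mathbb E_g\lambda_g$ of the mixture satisfies
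$$\mathbb E_{P_y}(\bar\lambda-1)^2\le\mathbb Ee^D-1\le e^{D_0}\,\mathbb ED^2.$$
By Lemma C.1, we can choose $r$ and then $\beta$ so that this is at most $\gamma^2$. These choices depend only on $\theta^{\max}$, $S$ and $\gamma$. Thus $P_y$ is within total variation distance $\gamma$ of $\mathbb E_gP_{y,g}$.

The adversary samples its motion with density $\lambda_g(X)/\bar\lambda(X)$ relative to the law of $g$, and arbitrarily if $\bar\lambda(X)=0$. Up to total variation distance $\gamma$, the motion is then independent of $Y$, and $X$ has conditional law $P_{Y,g}$. Under that joint law, $\mathcal T(X;g)$ is independent of $Y$. Every classifier therefore has accuracy at most $\frac12+\gamma$. ∎

## D Proof of Proposition 5.2

Constants in this proof may depend on $\theta^{\max}$. Under bilinear interpolation,
$$\sum_k\mathcal T(x;g)_k=\sum_iW_\theta(g(i))\,x_i,\qquad W_\theta(u)=\sum_{k\in\mathbb Z^2}\Lambda(R_\theta^{-1}(k-u)).$$
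The functions $W_\theta$ on $\mathbb T^2$ are uniformly bounded and uniformly Lipschitz, and they have mean $1$. The Fourier coefficient of $W_\theta$ at $(1,0)$ is
$$\operatorname{sinc}^2(\cos\theta)\operatorname{sinc}^2(\sin\theta),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$
This is nonzero on $(0,\pi/4]$. Hence $\int(W_\theta-1)^2\ge c_1>0$ for $\theta\in[\theta^{\max}/2,\theta^{\max}]$.

Take $K$ angles $\theta_j\in[\theta^{\max}-L^{-2},\theta^{\max}]$ from Lemma A.2(c). Put $g_j=(\theta_j,0)$ and $w_j=(W_{\theta_j}(g_j(i)))_{i\ne o}$. Apply Lemma A.2(a) to $F(u,u')=(W_{\theta_j}(u)-W_{\theta_l}(u'))^2$, whose integral is at least $2c_1$. For large $d$ and $j\ne l$, it gives $\|w_j-w_l\|_2^2\ge c_1d$.

Let $Z=(YX_i-\eta)_{i\ne o}$, a standard Gaussian vector. Sudakov's inequality [15] states that if $K$ vectors are pairwise at distance at least $a$, the expected maximum of their inner products with $Z$ is at least an absolute constant times $a\sqrt{\log K}$. Applied to the vectors $-w_j$, it gives
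$$\mathbb E\min_j\langle w_j,Z\rangle\le-2c_2\sqrt{d\log d}$$
for some $c_2>0$. The minimum is an $O(\sqrt d)$-Lipschitz function of $Z$. By Gaussian concentration [15], it is at most $-c_2\sqrt{d\log d}$ with probability $1-o(1)$. On that event,
$$\min_jY\sum_k\mathcal T(X;g_j)_k\le C(\eta d+1)-c_2\sqrt{d\log d}.$$
With $c_0=c_2/(2C)$, the right side is negative for large $d$. ∎
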